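\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,mathtools,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\dg{dg}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\arcosh{arcosh}

\title{\LARGE \bf
Lower and upper bounds on the order of input-coupled decompositions of recurrent neural network models
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent decentralised predictive control scheme handles a general recurrent neural network by giving each controller a copy of all its states. This work studies how much smaller the local models can be if an output error $\varepsilon$ is accepted. The plants have a recurrent matrix of norm at most $\rho<1$, an input term of norm at most $b$, and normalised scalar outputs. With ReLU activations, no order independent of the plant size suffices. With activations whose slope lies in $[0,1]$ and is $1$-Lipschitz, an order polynomial in $1/\varepsilon$ always suffices. For fixed $\rho$ and $b\to\infty$, the best worst-case exponent is $(2+o(1))\ln b/\arcosh(1/\rho)$. The lower bound uses only $\tanh$ and linear units, with a number of inputs proportional to the number of states.
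\end{abstract}

\section{INTRODUCTION}
Decentralised model predictive control trades one optimisation problem of the size of the plant for many problems of the size of a subsystem \cite{scattolini,riverso}. The saving depends on each controller having a small prediction model.

Ravasio, Farina and Ballarino \cite{source} recently gave a decentralised tube-based scheme for recurrent neural network (RNN) models whose subsystems interact only through their inputs. They extend it to general RNN plants by a fully overlapping decomposition \cite{farina}, in which each of the $M$ controllers carries all $n$ states. This decomposition is exact, but every local model is as large as the centralised one. We ask how far the local order $n_i=n$ can be lowered when an output error $\varepsilon$ is accepted.

For contractive linear plants, truncating the impulse response gives order $O(\ln(1/\varepsilon))$, whatever $n$ and $M$ are. Less is known for RNNs. Realisation theory treats exact representations \cite{albertini,defourneau}. Incremental balanced truncation \cite{besselink} bounds the error in terms of singular values that must be computed for the given system. Recent projection methods for recurrent networks \cite{ren,fan} are likewise designed for a given instance. Metric-entropy results \cite{pan} measure the description length of fading-memory systems.

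The closest precedent for our findings is in learning theory. For networks with one hidden layer, a spectral norm bound gives a width-independent sample complexity for sufficiently smooth activations, but not for ReLU \cite{vardi}; see also \cite{magen}. To our knowledge, none of these works bounds the required order of a recurrent model independently of $n$ and $M$, or gives a matching lower bound.

We consider plants with $\norm A\le\rho<1$, $\norm{Bu}\le b$ and normalised scalar outputs, and prove the following.
\begin{itemize}
\item There are ReLU plants for which every continuous local model of order $n_i<n$ has error at least $\rho b(1-n_i/n)/4$. Under the Lipschitz assumption of \cite{source} alone, full overlap is therefore essentially optimal.
\item If the slopes of the activations lie in $[0,1]$ and are $1$-Lipschitz, one linear matrix equation yields local RNN models of order polynomial in $1/\varepsilon$, independently of $n$ and $M$.
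\item A family of plants with $\tanh$ and linear units and a growing number of inputs shows that the exponent is optimal up to a factor $1+o(1)$ as $b\to\infty$ with $\rho$ fixed. For fixed, sufficiently large $b$, it is optimal up to a logarithmic factor as $\rho\to1$.
\end{itemize}
Several ingredients are borrowed. The matrix equation is a generalised Lyapunov equation of the kind used for bilinear systems \cite{benner}. The estimate for its fractional powers is related to the inequalities of Duffin and Schaeffer \cite{duffin} and Carne \cite{carne}. One of our examples imitates the quantum Zeno effect \cite{kwiat}. The lower bounds also use sign-pattern counting as in \cite{afr} and an antipodal argument as in \cite{devore}.

Section~\ref{sec:problem} defines the local order and Section~\ref{sec:main} states the bounds. Section~\ref{sec:synthesis} constructs the local models, Section~\ref{sec:case} describes the worst-case plants, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

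\subsection*{Preliminaries}
We write $\norm\cdot$ for the Euclidean and spectral norms, $v^{(r)}$ for the $r$-th entry of $v$, $e_r$ for the $r$-th basis vector, and $\mathbb B^n$ for the unit ball of $\R^n$. The matrix $\dg(X)$ is the diagonal part of $X$. The following classical facts are used.
\begin{itemize}
\item[F1] (Kashin \cite{kashin,lyubarskii}.) There is an absolute constant $c_0>0$ such that, for every $n$, some $F\in\R^{n\times2n}$ satisfies $c_0\mathbb B^n\subseteq F[-1,1]^{2n}\subseteq\mathbb B^n$.
\item[F2] (Warren \cite{warren}.) A list of $m$ real polynomials of degree at most $d$ in $l\le m$ variables attains at most $(4edm/l)^l$ sign patterns in $\{\pm1\}^m$.
\item[F3] (\cite{yin}.) A uniformly random matrix in $\{\pm1\}^{N\times N}$ has norm at most $3\sqrt N$ with probability tending to one.
\item[F4] (Borsuk--Ulam \cite[Sec.~5.3]{matousek}.) If a $(k-1)$-connected space has a continuous involution $\iota$ without fixed points, every continuous map from it to $\R^k$ takes equal values at some pair $v,\iota(v)$.
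\item[F5] (\cite{ransford}.) The logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Moreover, let $\phi$ be bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and subharmonic inside. If $\phi\le a_j$ on $\operatorname{Re}z=j$ for $j=0,1$, then $\phi(\mu)\le(1-\mu)a_0+\mu a_1$ for $\mu\in[0,1]$.
\item[F6] (L\"owner--Heinz \cite{bhatia}.) If $0\preceq X\preceq Y$ and $\mu\in(0,1]$, then $X^\mu\preceq Y^\mu$.
\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}
\subsection{Plant decomposition}
The plant is the RNN
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=f(Ax(k)+Bu(k)),\quad x(0)=0,\\
y_i(k)=C_ix(k),\quad i=1,\dots,M,
\end{cases}
\end{equation}
where $x\in\R^n$ and $f$ acts entry by entry. Controller $i$ is responsible for the scalar output $y_i$ and for the $i$-th entry of $u\in\mathbb U\coloneqq[-1,1]^M$. Fix $\rho\in(0,1)$ and $b\ge1$.
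\begin{ass}\label{as:norms}
$\norm A\le\rho$, $\norm{C_i}\le1$ for all $i$, and $\norm{Bu}\le b$ for all $u\in\mathbb U$.
\end{ass}
\begin{ass}\label{as:smooth}
Each $f^{(r)}$ is differentiable and vanishes at $0$. Its derivative is $1$-Lipschitz and takes values in $[0,1]$.
\end{ass}
\vspace{0.5em}
Assumption~\ref{as:smooth} covers the $\tanh$ and identity units used in the case study of \cite{source}. For such plants, Assumption~\ref{as:norms} holds for some $\rho$ and $b$, in suitable coordinates, whenever the fully overlapping decomposition passes the collective stability test of \cite{source} (Appendix~\ref{app:overlap}). Roughly, $b^2$ bounds the number of neurons that one input vector can saturate.

An input-coupled local model of order $n_i$ is a system
\begin{equation}\label{eq:local}
\begin{cases}
x_i(k+1)=f_i(A_ix_i(k)+B_iu(k)),\\
\hat y_i(k)=\hat C_ix_i(k),
\end{cases}
\end{equation}
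with $x_i\in\R^{n_i}$, a fixed initial state and arbitrary activations. The columns of $B_i$ are the matrices $B_{ii}$ and $B_{ij}$ of \cite{source}. The \emph{error} of a model is the supremum of $|y_i(k)-\hat y_i(k)|$ over all $k\ge0$ and all input sequences in $\mathbb U$.

\subsection{The worst-case local order}
\begin{definition}
The number $n^\star(\varepsilon)$ is the least order such that every output of every plant satisfying Assumptions~\ref{as:norms} and~\ref{as:smooth}, with any $n$ and $M$, has a model \eqref{eq:local} of at most that order and of error at most $\varepsilon$. The exponents $\underline\alpha$ and $\overline\alpha$ are the lower and upper limits of $\ln n^\star(\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$.
\end{definition}
\vspace{0.5em}
The choice $n_i=n$ does not show that $n^\star(\varepsilon)$ is finite. If $f$ is the identity, the first $n_i$ terms of the impulse response have an observer-form realisation with $n_i$ states and error at most $b\rho^{n_i}/(1-\rho)$. We will see that this exponential decay is lost for $\tanh$ networks.

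\section{The order of the local models}\label{sec:main}
\subsection{Lipschitz activations}
We first show that some smoothness is needed.
\begin{proposition}\label{prop:relu}
The plant with $M=n$ and
\[
x(k{+}1)=\max\Big\{0,\ \rho x(k)+\tfrac b{\sqrt n}u(k)\Big\},\quad
y_1=\tfrac1{\sqrt n}\sum_rx^{(r)}
\]
satisfies Assumption~\ref{as:norms}. Consider any model $\xi(k+1)=\Psi(\xi(k),u(k))$, $\hat y_1=\chi(\xi)$, with a fixed initial state, $\xi\in\R^{n_1}$, $n_1<n$, and $\Psi$ continuous. Its error is at least
\[
\frac{\rho b}4\Big(1-\frac{n_1}n\Big).
\]
\end{proposition}
\vspace{0.5em}
An exact local model of this plant needs all $n$ states, and halving the order costs an error of at least $\rho b/8$.

\subsection{Main result}
Define
\[
\theta\coloneqq\arcosh\frac1\rho,\quad
L\coloneqq\ln\frac{13\,b}{(1-\rho)^{3/2}},\quad
\alpha_0\coloneqq2+\frac{2L}\theta .
\]
\begin{theorem}\label{th:main}
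For the class defined by Assumptions~\ref{as:norms} and~\ref{as:smooth}, the following statements hold.
\begin{enumerate}
\item[\emph{(i)}] There is a constant $c$, depending only on $\rho$ and $b$, such that $n^\star(\varepsilon)\le c\,\varepsilon^{-\alpha_0}$ for all $\varepsilon>0$.
\item[\emph{(ii)}] For each $\rho$ there are $c_\rho$ and $b_\rho$ such that, for $b\ge b_\rho$,
\[
\underline\alpha\ge\frac{2\ln b-c_\rho\ln\ln b}{\theta}.
\]
\item[\emph{(iii)}] If $b\ge8/c_0$ and $\ln(1/\rho)\le1/324$, then
\[
\underline\alpha\ge\frac1{20\sqrt{\ln(1/\rho)}}.
\]
\end{enumerate}
The lower bounds already hold for plants with only $\tanh$ and identity units and with $M\le3n$.
\end{theorem}
\vspace{0.5em}
By \emph{(i)} and \emph{(ii)}, for fixed $\rho$ and $b\to\infty$, both $\underline\alpha$ and $\overline\alpha$ equal
\begin{equation}\label{eq:sharp}
(2+o(1))\,\frac{\ln b}{\arcosh(1/\rho)}.
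\end{equation}
Since $\theta\sim\sqrt{2(1-\rho)}$ as $\rho\to1$, statements \emph{(i)} and \emph{(iii)} show that both exponents equal $(1-\rho)^{-1/2+o(1)}$ for fixed $b\ge8/c_0$. They thus grow like the square root of the memory length $1/(1-\rho)$.

\section{Synthesis of the local models}\label{sec:synthesis}
\subsection{Offline design procedure}
Let $R\coloneqq b/(1-\rho)$, $D_0\coloneqq\diag(f'(0))$ and $S_0\coloneqq2D_0-I$. The following steps are carried out separately for each output $i$.\smallskip\\
\emph{Step 1.} Find the symmetric solution $W$ of the linear equation
\begin{multline}\label{eq:gramian}
W=C_i^\top C_i+\tfrac1nI+\tfrac1\rho A^\top WA\\
+\tfrac{1-\rho}4\big(S_0WS_0+\dg(W)\big).
\end{multline}
\emph{Step 2.} Set
\[
\tau\coloneqq\bigg(\frac{(1-\rho^{1/\alpha_0})\,\varepsilon}{R+R^2/2}\bigg)^{\alpha_0},\qquad
\mathcal J\coloneqq\{r:\ W_{rr}>\tau\}.
\]
Take the span of the vectors $e_r$, $r\in\mathcal J$, and of the eigenvectors of $W$ with eigenvalue above $\tau$. Let the columns of $V$ be an orthonormal basis of this space that starts with those $e_r$.\smallskip\\
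\emph{Step 3.} Let $D_{\mathcal J}$ be $D_0$ with its diagonal entries in $\mathcal J$ replaced by $1$. Set $x_i(0)=0$ and
\[
A_i=V^\top D_{\mathcal J}AV,\quad B_i=V^\top D_{\mathcal J}B,\quad \hat C_i=C_iV .
\]
The first $|\mathcal J|$ states keep the activations $f^{(r)}$, $r\in\mathcal J$. The remaining states are identity units.

\subsection{Guarantees}
\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{as:norms} and~\ref{as:smooth}, equation \eqref{eq:gramian} has a unique symmetric solution. The resulting local model satisfies both assumptions with the same $\rho$ and $b$. Its error is at most $\varepsilon$ and its order is at most $8/((1-\rho)\tau)$.
\end{proposition}
\vspace{0.5em}
The trace of $W$ is bounded independently of $n$, but the plant need not contract in the norm defined by $W$. The proof shows that it does contract in the norm defined by $W^{2/\alpha_0}$. Only the bound $\norm{Bu}\le b$ is used, so the ellipsoidal input sets of \cite{source} are covered too.

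The local models belong to the class treated in \cite{source}, and the error bound holds for every admissible input sequence, including those generated by feedback. Output constraints imposed on the models with an extra margin $\varepsilon$ therefore hold for the plant. Propagating $x_i$ requires the signal $B_iu$, so inputs must be shared, as they are for the local observers mentioned in \cite{source}.

\section{Case study: a tree of selectors}\label{sec:case}
In the worst-case plants, some inputs write a small vector into $N$ states. Other inputs decide afterwards which of its entries reaches $y_1$. A local model must then be prepared for every entry.

\subsection{The selector}
For a vector $z$, let $D(z)\coloneqq\diag(\tanh'(z))$.
\begin{definition}
A \emph{selector} with $K\ge2$ channels, gain $g>0$ and cost at most $\beta$ is a list of matrices $Z_0\in\R^{d\times K}$, $Z_1,\dots,Z_{T-1}\in\R^{d\times d}$, $Z_T\in\R^{1\times d}$, each of norm at most one, with two properties. First, $Z_T\cdots Z_0=0$. Second, for each channel $h$ there are vectors $z_1^h,\dots,z_T^h\in\beta\mathbb B^d$ such that
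\begin{equation}\label{eq:selector}
\rho^TZ_TD(z_T^h)Z_{T-1}\cdots Z_1D(z_1^h)Z_0=g\,e_h^\top .
\end{equation}
\end{definition}
\vspace{0.5em}
To first order, this block of $T$ $\tanh$ layers transmits nothing without bias, and only channel $h$ with the biases $z_t^h$. Note that $g\le\rho^T<1$.
\begin{proposition}\label{prop:selector}
The following selectors exist.
\begin{enumerate}
\item[\emph{(a)}] For fixed $\rho$ and $\beta\to\infty$, one of cost at most $\beta$ with
\[
\frac{\ln K}{\ln(1/g)}\ge\frac{2\ln\beta-O(\ln\ln\beta)}\theta .
\]
\item[\emph{(b)}] For $\ln(1/\rho)\le1/324$, one of cost at most $2$ with $K=3$ and $\ln(1/g)\le20\sqrt{\ln(1/\rho)}$.
\end{enumerate}
\end{proposition}

\subsection{The plant}
Arranging selectors in a tree gives a lower bound for all predictors of the form
\begin{equation}\label{eq:predictor}
\xi(k+1)=\Psi(\xi(k),y_1(k),B_1u(k)),\quad \hat y_1=\chi(\xi),
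\end{equation}
where the initial state is fixed and $\Psi$, $\chi$ and the state space are arbitrary.
\begin{proposition}\label{prop:tree}
There is an absolute constant $c_1>0$ with the following property. Take a selector of cost at most $c_0b/4$, and put $\sigma\coloneqq g(1-g)/(48T)$. For every large $J$ there is a plant that satisfies Assumption~\ref{as:norms}, has only $\tanh$ and identity units, and has $n\le(1+Td)K^J$ and $M\le3n$. For this plant, every predictor \eqref{eq:predictor} with $\rank B_1\le c_1K^J$ has error at least $\sigma g^J/48$.
\end{proposition}
\vspace{0.5em}
A model \eqref{eq:local} has $\rank B_1\le n_1$. In LSTM and GRU models the input also enters through a linear map, of rank at most four times the order. Neither these architectures nor past measurements of $y_1$ can therefore lower the exponent \eqref{eq:sharp}.

\section{Conclusions}\label{sec:conclusion}
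The fully overlapping decomposition is essentially optimal for general Lipschitz activations. Under Assumptions~\ref{as:norms} and~\ref{as:smooth} it can be replaced, up to an error $\varepsilon$, by local models whose order does not depend on the size of the plant. The worst-case order is polynomial in $1/\varepsilon$, with exponent \eqref{eq:sharp} for large $b$.

These bounds concern large networks and may exceed $n$ for a small plant. The lower bounds apply to prediction models, and do not exclude controllers that work without accurate predictions. The exact exponent for fixed $\rho$ and $b$, and the order needed when $M$ is fixed, are not determined here.

\appendix
\subsection{Proof of the main results}\label{app:proofs}
\textit{Proof of Theorem~\ref{th:main}.}
Statement \emph{(i)} follows from Proposition~\ref{prop:upper}. By Proposition~\ref{prop:tree}, $n^\star(\varepsilon)>c_1K^J$ whenever $J$ is large and $\varepsilon<\sigma g^J/48$. Taking the largest such $J$ gives $\underline\alpha\ge\ln K/\ln(1/g)$. Statements \emph{(ii)} and \emph{(iii)} now follow from Proposition~\ref{prop:selector} with $\beta=c_0b/4$. \hfill$\square$\medskip

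\noindent\textit{Proof of Proposition~\ref{prop:relu}.}
Assumption~\ref{as:norms} is immediate. Consider the points of $[0,1]^n$ with at least $n-n_1$ entries in $\{0,1\}$. They form the $n_1$-skeleton of a contractible cell complex, which is $(n_1-1)$-connected. The involution $v\mapsto v'\coloneqq\mathbf 1-v$ has no fixed point on this set. By F4, the set contains a point $v$ with $\Psi(\xi(0),v)=\Psi(\xi(0),v')$.

Let $q^{(r)}=2v^{(r)}-1$ if $v^{(r)}\in\{0,1\}$, and $q^{(r)}=0$ otherwise. The inputs $u(0)=v$ and $u(1)=q$ give
\[
y_1(2)=Y(v,q)\coloneqq\frac bn\sum_r\max\{0,\rho v^{(r)}+q^{(r)}\}.
\]
In the expression
\[
Y(v,q)-Y(v',q)-Y(v,-q)+Y(v',-q),
\]
each index with $q^{(r)}\ne0$ contributes $\rho b/n$ and each other index contributes $0$. The same expression for the model vanishes. Four times the error is therefore at least $\rho b(n-n_1)/n$. \hfill$\square$\medskip

The next lemma is the source of the constant $\theta$. Ordinary interpolation would only give a bound of the form $e^{\mu L}$.
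\begin{lemma}\label{lem:cosh}
Let $W\succ0$ and $0\preceq D\preceq I$ be real symmetric, and put $S=2D-I$. If $2\norm{W^{1/2}SW^{-1/2}}+1\le e^L$, then
\[
\norm{W^{\mu/2}DW^{-\mu/2}}\le\cosh(\mu L),\qquad\mu\in[0,1].
\]
\end{lemma}
\vspace{0.5em}
\textit{Proof.} Fix real unit vectors $v_1,v_2$ and let $c=v_1^\top v_2$. By continuity we may assume $c\ne0$. The function
\[
w(z)\coloneqq v_1^\top W^{z/2}SW^{-z/2}v_2
\]
is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-2w(z)\lambda+c^2$, and let $r(z)\ge|c|$ be their larger modulus. This is the spectral radius of a companion matrix, so $\ln r$ is subharmonic by F5. With square roots whose product is $c$, we have $w\pm c=(\sqrt{\lambda_1}\pm\sqrt{\lambda_2})^2/2$. Hence
\begin{equation}\label{eq:ellipse}
|w+c|+|w-c|=|\lambda_1|+|\lambda_2|=r+c^2/r .
\end{equation}
If $\operatorname{Re}z=0$, then $D'=W^{z/2}DW^{-z/2}$ is Hermitian and $0\preceq D'\preceq I$. Therefore
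\begin{align*}
|w+c|&=2|v_1^\top D'v_2|\le v_1^\top D'v_1+v_2^\top D'v_2,\\
|w-c|&=2|v_1^\top(I-D')v_2|\le2-v_1^\top D'v_1-v_2^\top D'v_2 .
\end{align*}
By \eqref{eq:ellipse}, $r\le r_0\coloneqq1+\sqrt{1-c^2}$ on this line. If $\operatorname{Re}z=1$, then $r\le2|w|+|c|\le e^L\le r_0e^L$. Thus F5 gives $r(\mu)\le r_0e^{\mu L}$.

The right side of \eqref{eq:ellipse} increases for $r\ge|c|$, and $c^2/r_0=1-\sqrt{1-c^2}$. Consequently,
\[
|w(\mu)|\le\cosh(\mu L)+\sqrt{1-c^2}\,\sinh(\mu L).
\]
By the Cauchy--Schwarz inequality, $|c|+\sqrt{1-c^2}\sinh(\mu L)\le\cosh(\mu L)$. It follows that
\[
|v_1^\top W^{\mu/2}DW^{-\mu/2}v_2|=\tfrac12|c+w(\mu)|\le\cosh(\mu L),
\]
as required. \hfill$\square$\medskip

\noindent\textit{Proof of Proposition~\ref{prop:upper}.}
We bound the order, prove contraction in a weighted norm, and then estimate the error.\smallskip\\
1. Write \eqref{eq:gramian} as $W=X_0+\Phi(W)$, where $X_0=C_i^\top C_i+I/n$. If $X\succeq0$, then $\Phi(X)\succeq0$ and
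\[
\tr\Phi(X)\le\big(\rho+\tfrac{1-\rho}2\big)\tr X .
\]
The powers of $\Phi$ therefore tend to zero geometrically on symmetric matrices. The unique solution is $W=\sum_{k\ge0}\Phi^k(X_0)\succ0$, and $\tr W\le4/(1-\rho)$. At most $\tr W/\tau$ diagonal entries and at most $\tr W/\tau$ eigenvalues exceed $\tau$, which gives the bound on the order. The model inherits both assumptions because $\norm V\le1$ and $\norm{D_{\mathcal J}}\le1$.\smallskip\\
2. Set $\mu\coloneqq2/\alpha_0=\theta/(\theta+L)$ and $|v|_\mu\coloneqq\norm{W^{\mu/2}v}$. For $\zeta,\zeta'\in R\,\mathbb B^n$ we have $f(\zeta)-f(\zeta')=D(\zeta-\zeta')$, where $D$ is the average of the Jacobian of $f$ along the segment. By Assumption~\ref{as:smooth}, $0\preceq D\preceq I$ and $D=D_0+\diag(\delta)$ with $\norm\delta\le R$. For every $v$,
\begin{align*}
\norm{W^{1/2}\diag(\delta)v}&\le\sum_r|\delta^{(r)}v^{(r)}|\sqrt{W_{rr}}\\
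&\le R\sqrt{v^\top\dg(W)v}.
\end{align*}
By \eqref{eq:gramian}, both $\dg(W)$ and $S_0WS_0$ are bounded above by $4W/(1-\rho)$. Since $R\ge1$, the matrix $S=2D-I=S_0+2\diag(\delta)$ satisfies
\[
2\norm{W^{1/2}SW^{-1/2}}+1\le\frac{4(1+2R)}{\sqrt{1-\rho}}+1\le\frac{13R}{\sqrt{1-\rho}}=e^L .
\]
We have $\mu L=(1-\mu)\theta$, and $\ln\cosh$ is convex and vanishes at $0$. Lemma~\ref{lem:cosh} therefore gives
\[
\norm{W^{\mu/2}DW^{-\mu/2}}\le(\cosh\theta)^{1-\mu}=\rho^{\mu-1}.
\]
Next, \eqref{eq:gramian} implies $\norm{W^{1/2}AW^{-1/2}}\le\sqrt\rho$, while $\norm A\le\rho$. The classical three-lines theorem, applied to $v_1^\top W^{z/2}AW^{-z/2}v_2$, gives $\norm{W^{\mu/2}AW^{-\mu/2}}\le\rho^{1-\mu/2}$. Multiplying the two bounds yields
\begin{equation}\label{eq:contraction}
|DAv|_\mu\le\rho^{\mu/2}|v|_\mu .
\end{equation}
3. Let $\tilde f$ be $f$ with each entry outside $\mathcal J$ replaced by its linearisation at $0$. The columns of $V$ after the first $|\mathcal J|$ vanish on $\mathcal J$. Hence $\xi\coloneqq Vx_i$ obeys
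\[
\xi(k+1)=VV^\top\tilde f(\zeta(k)),\qquad\zeta\coloneqq A\xi+Bu .
\]
Since $\rho R+b=R$, the vectors $x$, $\xi$, $Ax+Bu$ and $\zeta$ stay in $R\,\mathbb B^n$. With $D(k)$ as in step~2, the difference $\Delta x=x-\xi$ satisfies
\[
\Delta x(k+1)=D(k)A\,\Delta x(k)+r_1(k)+r_2(k),
\]
where $r_1=f(\zeta)-\tilde f(\zeta)$ and $r_2=(I-VV^\top)\tilde f(\zeta)$.

The vector $r_1$ vanishes on $\mathcal J$, and $\sum_r|r_1^{(r)}|\le R^2/2$. For $r\notin\mathcal J$, Jensen's inequality gives $|e_r|_\mu^2=(W^\mu)_{rr}\le(W_{rr})^\mu\le\tau^\mu$. Thus $|r_1|_\mu\le\tau^{\mu/2}R^2/2$. The vector $r_2$ is orthogonal to all eigenvectors with eigenvalue above $\tau$, so $|r_2|_\mu\le\tau^{\mu/2}R$. From \eqref{eq:contraction} and $\Delta x(0)=0$ we obtain
\[
|\Delta x(k)|_\mu\le\frac{\tau^{\mu/2}(R+R^2/2)}{1-\rho^{\mu/2}}=\varepsilon .
\]
Finally, $\norm{C_i}\le1$ and F6 give $C_i^\top C_i\preceq(C_i^\top C_i)^\mu\preceq W^\mu$. Hence $|C_i\Delta x(k)|\le\varepsilon$. \hfill$\square$\medskip

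\noindent\textit{Proof of Proposition~\ref{prop:selector}.}
We describe one construction and then choose its parameters in two ways.\smallskip\\
1. Let $s\ge4$ be a power of two, and take a finite complete $(s-1)$-ary tree. Give each node $v$ two \emph{ports}, $v^\uparrow$ and $v^\downarrow$, and let $d$ be the number of ports. For an angle $\varphi$, define an isometry from node space to port space by
\[
\Gamma(\varphi)e_v=\cos\varphi\;e_{v^\uparrow}+\sin\varphi\;e_{v^\downarrow}.
\]
The \emph{group} of an internal node $v$ consists of $v^\downarrow$ and the upward ports of its children. Label these $s$ ports by the elements of $\mathbb F_2^{\log_2s}$, with label $0$ for $v^\downarrow$. Let $H$ be the orthogonal $d\times d$ matrix that acts on each group as the Hadamard matrix $s^{-1/2}((-1)^{\langle r,a\rangle})_{r,a}$ and fixes the remaining ports.

Choose angles $\varphi_t,\psi_t$, a set of $K$ input nodes at a common depth, and a common proper ancestor $o$ of these nodes. Let $Z_0$ be the restriction of $H\Gamma(\varphi_1)$ to the input nodes, and let
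\begin{align*}
Z_t&=H\Gamma(\varphi_{t+1})\Gamma(\psi_t)^\top H^\top,\quad 0<t<T,\\
Z_T&=e_o^\top\Gamma(\psi_T)^\top H^\top .
\end{align*}
All these matrices have norm at most one. With bias $z$, layer $t$ acts on node space as
\begin{equation}\label{eq:layer}
\Gamma(\psi_t)^\top H^\top D(z)H\,\Gamma(\varphi_t).
\end{equation}
For $z=0$ this is a multiple of the identity, so $Z_T\cdots Z_0=0$.

To select an input node, take a root-to-leaf path through it. This path contains $o$. Fix $\kappa\in(0,1)$ and put $z_\kappa\coloneqq\arcosh(\kappa^{-1/2})$, so that $\tanh'(z_\kappa)=\kappa$. In the group of each internal path node, let $a$ be the label of its child on the path. Apply the bias $z_\kappa$ to the $s/2$ entries $r$ with $\langle r,a\rangle=1$. All other entries get zero bias, and the same bias is used in every layer.

On such a group,
\[
H^\top D(z)H=\tfrac{1+\kappa}2I+\tfrac{1-\kappa}2P_a ,
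\]
where $P_a$ permutes the labels by adding $a$. On the two ports joined by a path edge, this matrix equals
\begin{equation}\label{eq:pair}
\kappa I+\frac{1-\kappa}2\begin{bmatrix}1&1\\1&1\end{bmatrix},
\end{equation}
and it does not couple them to any other port. So \eqref{eq:layer} does not couple path nodes to other nodes, and its restriction to the path is the same for all paths. This proves \eqref{eq:selector} with a number $g$ that does not depend on the channel. It remains to bound $g$ from below.\smallskip\\
2. For \emph{(a)}, let the tree have depth $2T$. Take $\kappa=1/(2T)$, $\varphi_t=\varphi\coloneqq\arctan e^{-\theta}$ and $\psi_t=\pi/2-\varphi$. Put
\[
p\coloneqq\cos^2\varphi=\rho e^\theta/2,\qquad \ell\coloneqq\lfloor(2T+1)p\rfloor-T .
\]
Then $1-p=\rho e^{-\theta}/2$ and $T\tanh\theta-1\le\ell\le T$, so $\ell\ge1$ for large $T$. Let $o$ have depth $T-\ell$, and take its descendants at depth $T$ as input nodes. Thus $K=(s-1)^\ell$.

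All matrices restricted to the path have non-negative entries. Replacing \eqref{eq:pair} by the averaging matrix, and multiplying the result by $(1-\kappa)^T\ge1/2$, therefore gives a lower bound on $g$. After this replacement, $\rho$ times \eqref{eq:layer} sends an interior path node to its parent, to itself and to its child with the respective weights
\begin{gather*}
\tfrac\rho2\cos^2\varphi=p^2e^{-\theta},\qquad \rho\sin\varphi\cos\varphi=2p(1-p),\\
\tfrac\rho2\sin^2\varphi=(1-p)^2e^{\theta}.
\end{gather*}
Starting from depth $T$, the ends of the path cannot be reached before the last step. The total weight of a net climb of $\ell$ levels in $T$ steps is hence
\[
e^{-\theta\ell}\binom{2T}{T+\ell}p^{T+\ell}(1-p)^{T-\ell}\ge\frac{e^{-\theta\ell}}{2T+1},
\]
because $T+\ell$ is a mode of this binomial distribution. It follows that $g\ge e^{-\theta\ell}/(4T+2)$ and
\[
\frac{\ln K}{\ln(1/g)}\ge\frac{\ln(s-1)}{\theta+\ln(4T+2)/\ell}.
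\]
The squared norm of the bias is $Tsz_\kappa^2$, where $z_\kappa\le\frac12\ln(8T)$. Take $T=\lceil\ln^2\beta\rceil$, and let $s$ be the largest power of two with $Tsz_\kappa^2\le\beta^2$. Then $\ln(s-1)=2\ln\beta-O(\ln\ln\beta)$ and $\ln(4T+2)/\ell=O(\ln\ln\beta/\ln^2\beta)$. This proves \emph{(a)}.\smallskip\\
3. For \emph{(b)}, take depth one, $s=4$ and $\kappa=1/2$. The three leaves are the input nodes and $o$ is the root. The bias has norm $\sqrt2\arcosh\sqrt2<2$. Put $\omega=\pi/(2T)$ and $\varphi_t=\psi_t=\pi/2-t\omega$ for $t=0,\dots,T$. In the coordinates (selected leaf, root), \eqref{eq:layer} equals
\[
I-\tfrac14\nu_t\nu_t^\top,\qquad\nu_t=(\cos\varphi_t,\,-\sin\varphi_t)^\top .
\]
Write the image of $(1,0)^\top$ after $t$ layers as $a_t(\sin\varphi_t,\cos\varphi_t)^\top+a_t'\nu_t$. Then $(a_0,a_0')=(1,0)$. Each layer rotates $(a_t,a_t')$ by the angle $\omega$ and then multiplies the second entry by $3/4$. Hence $|a_t|\le1$ and $|a_t'|\le\frac34(|a_{t-1}'|+\omega)$, which gives $|a_t'|\le3\omega$. Therefore
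\[
a_t\ge a_{t-1}-\tfrac12\omega^2-3\omega^2,\qquad a_T\ge1-9/T .
\]
Since $\varphi_T=0$, we have $g=\rho^Ta_T$. Let $\eta=\ln(1/\rho)$ and $T=\lceil\eta^{-1/2}\rceil\ge18$. Then $\ln(1/g)\le T\eta+18/T\le20\sqrt\eta$. \hfill$\square$\medskip

The last lemma provides an input that a coupling matrix of low rank cannot detect.
\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_1>0$ such that, for all large $N$, some $G\in\R^{N\times N}$ has the following properties. First, $G[-1,1]^N\subseteq\mathbb B^N$. Second, every subspace of codimension at most $c_1N$ contains a vector $v\in[-1,1]^N$ for which some entry of $Gv$ is at least $1/12$.
\end{lemma}
\vspace{0.5em}
\textit{Proof.} Let $k=\lfloor c_1N\rfloor$. The entries of a matrix of rank at most $k$ are quadratic polynomials in $2kN$ variables. By F2, such matrices have at most $(4eN/k)^{2kN}$ strict sign patterns. This number is at most $2^{N^2/10}$ if $c_1$ is small. A Hamming ball of radius $N^2/4$ contains at most $2^{0.82N^2}$ sign matrices.

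By F3, there is thus a sign matrix $\Sigma$ with $\norm\Sigma\le3\sqrt N$ that differs from each of these patterns in more than $N^2/4$ entries. Consequently,
\[
\sum_{r,j}|\Sigma_{rj}-Y_{rj}|\ge N^2/4
\]
for all $Y$ of rank at most $k$ without zero entries. By density, the same holds for all $Y$ of rank at most $k$.

If $\mathcal V$ has codimension at most $k$, some row of $\Sigma$ therefore has $\ell_1$-distance at least $N/4$ from $\mathcal V^\perp$. By duality, its product with some $v\in\mathcal V\cap[-1,1]^N$ is at least $N/4$. Take $G=\Sigma/(3N)$. \hfill$\square$\medskip

\noindent\textit{Proof of Proposition~\ref{prop:tree}.}
We build the plant, choose two input sequences that the predictor cannot distinguish, and compare the two outputs.\smallskip\\
1. Let $N=K^J$ and $\beta=c_0b/4$. The states form layers $0,\dots,JT$. Layer $0$ consists of $N$ identity units. For $1\le j\le J$ and $1\le t\le T$, layer $(j-1)T+t$ consists of $K^{J-j}$ blocks of $d$ $\tanh$ units. The $T$ layers with a given $j$ form stage $j$. This gives $n\le(1+Td)N$.

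The matrix $A$ maps each layer only to the next. The map is $\rho(I\otimes Z_0)$ out of layer $0$, $\rho(I\otimes Z_t)$ out of the $t$-th layer of a stage when $t<T$, and $\rho(I\otimes Z_0)(I\otimes Z_T)$ between stages. Hence $\norm A\le\rho$. Let $C_1$ be $Z_T$ on the last layer and zero elsewhere, and let the other outputs be zero.

Split the input as $u=(u_{\mathrm g},u_{\mathrm p})\in\R^{2n}\times\R^N$ and set
\[
Bu=\tfrac b2Fu_{\mathrm g}+\sigma Gu_{\mathrm p}.
\]
Here $F$ is given by F1, $G$ is given by Lemma~\ref{lem:rigid}, and the second term enters layer $0$. Since $\sigma\le b/2$, Assumption~\ref{as:norms} holds. Also $M=2n+N\le3n$.\smallskip\\
2. Let $\rank B_1\le c_1N$. Lemma~\ref{lem:rigid} gives $v\in[-1,1]^N$ with $B_1(0,v)=0$ and an index $w_0$ with $(Gv)^{(w_0)}\ge1/12$. The selectors form a $K$-ary tree whose leaves are the units of layer $0$. At stage $j$, let the path from leaf $w_0$ enter block $w_j$ through channel $h_j$.

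Put $\bar\zeta(0)=0$. For $k=(j-1)T+t$, let $\bar\zeta(k)$ equal $z_t^{h_j}$ on block $w_j$ of layer $k$ and zero elsewhere. Define $\bar x(0)=0$ and $\bar x(k+1)=f(\bar\zeta(k))$. Then
\[
\norm{\bar\zeta(k)-A\bar x(k)}\le2\beta=c_0b/2 .
\]
By F1, some admissible sequence $u_{\mathrm g}$, together with $u_{\mathrm p}\equiv0$, produces the pre-activations $\bar\zeta$ and the trajectory $\bar x$.

The second input sequence differs from this one only in having $u_{\mathrm p}(0)=v$. The difference of the two trajectories satisfies $\Delta x(1)=\sigma Gv$ on layer $0$ and
\[
\Delta x(k+1)=f(\bar\zeta(k)+A\Delta x(k))-f(\bar\zeta(k)),\quad k\ge1 .
\]
So $\Delta x(k+1)$ is supported on layer $k$, and the two outputs agree up to time $JT$. The signals $B_1u$ also agree. The predictor thus returns the same $\hat y_1(JT+1)$ in both runs.\smallskip\\
3. Let $p_0=\sigma Gv$, and let $p_j\in\R^{K^{J-j}}$ be the image under $I\otimes Z_T$ of layer $jT$ of $\Delta x(jT+1)$. The linearisation of the map $p_{j-1}\mapsto p_j$ is given by \eqref{eq:selector} on block $w_j$. It vanishes on the other blocks because $Z_T\cdots Z_0=0$.

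Each of the $T$ layers is non-expansive, and so is its linearisation. Since $|\tanh''|\le1$, each layer adds a Taylor remainder of norm at most $\norm{p_{j-1}}^2/2$. Hence $q_j\coloneqq g^{-j}p_j$ satisfies
\[
q_j=q_{j-1}^{(w_{j-1})}e_{w_j}+r_j,\qquad\norm{r_j}\le\tfrac T2g^{j-2}\norm{q_{j-1}}^2 .
\]
We have $\norm{q_0}\le\sigma$ and
\[
\sum_{j\ge1}\tfrac T2g^{j-2}(2\sigma)^2=\frac{2T\sigma^2}{g(1-g)}=\frac\sigma{24}.
\]
By induction, $\norm{q_j}\le2\sigma$ for all $j$ and $\sum_j\norm{r_j}\le\sigma/24$. The scalar $q_J$ is therefore at least $\sigma/12-\sigma/24=\sigma/24$. The two outputs at time $JT+1$ differ by $p_J\ge\sigma g^J/24$, so the prediction error is at least half of this in one of the runs. \hfill$\square$

\subsection{Overlapping decomposition}\label{app:overlap}
Here we relate Assumption~\ref{as:norms} to the design of \cite{source}. Let Assumption~\ref{as:smooth} hold and let $M\ge2$. In the fully overlapping decomposition, $\mathbf A=\diag(A,\dots,A)$ and all block rows of $\mathbf B$ equal $B$. With unit Lipschitz constants, Step~2 of the design procedure in \cite{source} requires a matrix $\mathbf P\succ0$ such that
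\[
(\mathbf A+\mathbf{BK})^\top\mathbf P(\mathbf A+\mathbf{BK})\prec\mathbf P,
\]
where the rows of $\mathbf P$ that belong to nonlinear units vanish off the diagonal. The inverse $\mathbf Q=\mathbf P^{-1}$ has the same structure and satisfies $(\mathbf A+\mathbf{BK})\mathbf Q(\mathbf A+\mathbf{BK})^\top\prec\mathbf Q$.

Let $E=[I,\,-I,\,0,\dots,0]$. Then $E(\mathbf A+\mathbf{BK})=AE$ for every gain $\mathbf K$. So $Q=E\mathbf QE^\top\succ0$ is structured in the same way, and $AQA^\top\prec Q$.

Scale $Q$ so that its diagonal entries are at most one, and use the coordinates $Q^{-1/2}x$. The recurrent matrix then has norm below one. Identity units are unchanged, and each nonlinear activation becomes $z\mapsto Q_{rr}^{-1/2}f^{(r)}(Q_{rr}^{1/2}z)$, which still satisfies Assumption~\ref{as:smooth}. After the outputs are scaled, Assumption~\ref{as:norms} holds for some $\rho<1$ and some $b$, both depending on the plant.

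\end{document}
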